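# Short Reductions for Inference: A Direct Proof of the Classification of Pairwise, Binary, and Planar Factor Graphs

Claude

*Autonomous unpublished manuscript*

We give a short proof of Eaton and Ghahramani's classification of pairwise, binary, and planar factor graphs by expressive power. Its hardest assertion is that every strictly positive discrete model can be represented exactly, at polynomial cost, by a model with all three properties. We derive this from two elementary identities: one plus a product is a sum over a hidden bit, and a hyperbolic cosine is a sum over a hidden sign. All parameters are explicit, and no system of nonlinear equations has to be solved. The limiting and spectral reductions for models with zeroes follow as corollaries, and the planar spectral reduction needs only linearly many evaluations rather than quadratically many.

## 1 Introduction

An inference algorithm designed for a special kind of model is more useful if other models can be translated into that kind. Eaton and Ghahramani (2013), cited below as EG, determined when this is possible for three restrictions (binary variables, pairwise factors, planar topology) and their four intersections. Five of these seven classes represent every discrete model. The other two, binary pairwise factor graphs (BPFGs) and planar BPFGs, represent every strictly positive model but fail on some models with zeroes. They reach those models in a limit, or by interpolation.

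Most of the work in EG goes into the exact results for positive models. A three-variable interaction is built from a network with four tuned weights. Larger interactions are built from rings of these, with a strength obtained from the intermediate value theorem. Crossings are removed by reducing a sixteen-state identity to two nonlinear equations and proving that they are solvable. The limiting and spectral results use further constructions.

Two observations make these steps unnecessary. First, a positive factor may be implemented with factors that contain zeroes, and this gives the binary pairwise reduction in one formula. Second, every positive function on a finite set is proportional to $\cosh G$ for some $G$, and multiplying $G$ by a sign changes nothing. Suitable choices of that sign split large interactions, subdivide edges, and remove crossings.

Section 2 reviews earlier work and fixes notation. Section 3 proves the whole classification, with the same linear and quadratic size bounds as EG, and section 3.7 collects the results. No proof relies on a cited result.

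## 2 Fundamentals

**2.1 Earlier Reductions.** Without planarity, the closest alternative to EG is due to Younes (1996). He tunes one hidden unit to match the leading coefficient of a log-potential and then corrects the lower-order terms recursively. Montúfar and Rauh (2017) and Bresler, Koehler, Moitra, and Mossel (2018) give related constructions. For planar models, De las Cuevas and Cubitt (2016) and Reinhart, Engel, and De les Coves (2024) prove universality of the two-dimensional Ising model with fields. Their simulations preserve probabilities approximately. We know of no proof of the exact planar result other than that of EG.

Our ingredients have precedents.

- We keep from EG the binary encoding, the expansion into parity factors, the shape of the crossing gadget, and the use of majorities as an obstruction. The majority property is classical for 2-SAT (see Schaefer, 1978). The pairwise reduction is that of Yedidia, Freeman, and Weiss (2001).
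- The hidden bit of lemma 6 is a bond variable in the style of Edwards and Sokal (1988). As used in theorem 7, it is the infinite-weight version of the hidden units of Le Roux and Bengio (2008). Similar gadgets made of implications are used by Bulatov, Dyer, Goldberg, Jerrum, and McQuillan (2013).
- Lemma 10(a) is the decoration transformation of statistical physics (Fisher, 1959; for many-spin interactions, see Yoshioka, Akagi, & Katsura, 2019). The sum in lemma 10(b) is the one that maps the model of Hintermann and Merlini (1972) to the eight-vertex model. We use that map in reverse.
- The interpolation in section 3.6 is the technique of Valiant (1979).

Our contribution is the short proof assembled from these ideas. In particular, lemma 10 obtains splitting, subdivision, and exact crossing from a single line.

**2.2 Definitions.** A *discrete factor graph* (DFG) has variables $x_i$ with finite domains $\mathcal X_i$ and nonnegative factors $\psi_\alpha$, each a function of a set $\alpha$ of variables. It defines

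$$W(x)=\prod_\alpha\psi_\alpha(x_\alpha),\qquad P(x)=W(x)/Z,\qquad Z=\sum_xW(x)>0. \tag{2.1}$$

We assume that each variable has at least two values and occurs in some factor. The *size* $n$ is the total number of entries in the factor tables.

A DFG is *positive* if all entries are positive, *binary* if all domains have two values, and *pairwise* if no factor has more than two variables. It is *planar* if the bipartite graph joining factors to their variables is planar. We say that inputs are *bounded* when domain sizes and the number of variables per factor are bounded by constants.

A *partial assignment* (PA) $x_r$ fixes the variables in a set $r$. We identify it with the set of states that extend it. The bracket $[A]$ is 1 if $A$ holds and 0 otherwise.

A *spin* is a variable with values $\pm1$, and a *monomial* is a possibly empty product of distinct spins. Every real function $f$ of finitely many spins is a linear combination of monomials, the coefficient of $u$ being the average of $uf$. A *parity factor* (EG's soft-XOR) is a factor $e^{ku}$ with $k$ real and $u$ a monomial. Its *degree* is the number of spins in $u$.

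## 3 Theory

**3.1 Definition of Reduction.** We use the notions of EG. As there, real parameters and elementary functions of them have unit cost.

**Definition 1.** *A model $P$ simply reduces to a model $Q$ if each one-variable PA $x_i$ of $P$ is assigned a PA $F(x_i)$ of $Q$ so that, for every PA $x_r$,*

$$P(x_r)=Q(F(x_r)),\qquad\text{where } F(x_r)=\bigcap_{i\in r}F(x_i). \tag{3.1}$$

EG present the intersection rule as a consequence of requiring $F$ to preserve containment, and they use it in their impossibility proof. We put it in the definition because containment alone gives only one inclusion. Any map of the form 3.1 preserves containment.

**Definition 2.** *A class is "universal" if every DFG simply reduces to a member $Q$, with $Q$ and $F$ computable in polynomial time. It is "positive universal" if this holds for positive DFGs. It is "almost universal" if every DFG is a limit of models that simply reduce to members of the class sharing one graph of polynomial size.*

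A *gadget* for a factor is a product of factors on its variables and some fresh ones, whose sum over the fresh variables is a positive constant times the given factor. Substituting a gadget leaves the distribution of the old variables unchanged. Apart from the encoding in theorem 4, our reductions only regroup factors and substitute gadgets, so they leave $F$ unchanged.

**3.2 Pairwise Factor Graphs.** The first reduction turns factors into variables.

**Theorem 3.** *Pairwise factor graphs are universal, by a reduction that preserves planarity.*

**Proof.** Let a new variable $y_\alpha$ range over the possible values of $x_\alpha$, and use the gadget

$$\psi_\alpha(x_\alpha)=\sum_{y_\alpha}\psi_\alpha(y_\alpha)\prod_{i\in\alpha}[(y_\alpha)_i=x_i]. \tag{3.2}$$

In the bipartite graph, this puts $y_\alpha$ in place of the factor, subdivides its edges, and attaches a leaf. There are $O(n)$ new tables, each with at most $n^2$ entries. ∎

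**3.3 Binary Factor Graphs.** The second reduction encodes each value as a subcube.

**Theorem 4.** *Binary factor graphs are universal, by a reduction that preserves positivity.*

**Proof.** Replace a variable with $q$ values by $d=\lceil\log_2q\rceil$ spins. Pair the points of $\{\pm1\}^d$ that differ only in the last coordinate, and break $q-2^{d-1}$ of the pairs into singletons. This partitions the cube into $q$ PAs. Let $F$ match the $q$ values with these cells.

Evaluate each old factor at the values that the spins encode. For each old variable, add a factor equal to the reciprocal of the size of the cell containing its spins. The spin states encoding $x$ then have total weight $W(x)$, which gives equation 3.1. Since $2^d\le q^2$, the new size is $O(n^2)$. ∎

**3.4 Binary Pairwise Factor Graphs.** Imposing both restrictions limits which states can have probability zero.

**Theorem 5.** *BPFGs are not universal. The uniform distribution $P$ on $\{100,010,001\}$ simply reduces to no BPFG.*

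**Proof.** Suppose that it reduces to a BPFG $Q$. Choose states $y^1,y^2,y^3$ of positive probability in $F(100)$, $F(010)$, $F(001)$, and let $y$ be their coordinatewise majority.

At each coordinate, at most one $y^j$ differs from $y$. Hence on any two coordinates, some $y^j$ agrees with $y$. Every factor of $Q$ is therefore positive at $y$.

For each $i$, two of the $y^j$ lie in the PA $F(x_i=0)$, so their majority $y$ does too. Thus $y\in F(000)$, and $0=P(000)\ge Q(y)>0$, a contradiction. ∎

For positive models we use our first identity, with the convention $0^0=1$.

**Lemma 6** (star). *For $\lambda\ge0$ and nonnegative functions $g_i$, the following is a binary pairwise gadget:*

$$1+\lambda\prod_ig_i(s_i)=\sum_{h\in\{0,1\}}\lambda^h\prod_ig_i(s_i)^h. \tag{3.3}$$

**Proof.** The two values of $h$ give the two terms on the left, and $g_i(s_i)^h$ involves only $s_i$ and $h$. ∎

**Theorem 7.** *BPFGs are positive universal.*

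**Proof.** Apply theorem 4, and divide each factor $\psi$ by its least entry so that $\psi\ge1$. With $v$ ranging over the assignments to its spins,

$$\psi(s)=\prod_v\Big(1+(\psi(v)-1)\prod_i[s_i=v_i]\Big). \tag{3.4}$$

Now use one star for each table entry $v$. ∎

**3.5 Planar Binary Pairwise Graphs.** All of our planar reductions start from the same drawing.

Suppose the bipartite graph has $m$ edges. Mark their $2m$ ends along a horizontal line, keeping the ends at each vertex consecutive. Place each vertex below its marks and join it to them. Complete the $j$th edge with a rectangular arch of height $j$. Two arches cross at most twice and no three meet, so there are at most $m^2$ crossings. They can be listed in order along the edges in time $O(m^2)$. Enclose them in small disjoint discs.

To *stretch* a factor $\psi$ at a variable $x$ is to substitute a gadget of the form

$$\psi(x,\cdot)\propto\sum_yf(x,y)\,\psi'(y,\cdot). \tag{3.5}$$

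In the drawing, $\psi'$ takes the place of $\psi$, while $f$ and $y$ lie along the old edge. By stretching repeatedly, we can put a new variable at each point where an edge meets the boundary of a disc. Each disc then has four variables $a,b,c,d$ in cyclic order on its boundary and contains exactly two factors, $f(a,c)$ and $g(b,d)$. We call this *isolating the crossings*.

**Theorem 8.** *Planar binary factor graphs and planar pairwise factor graphs are universal.*

**Proof.** Apply theorem 4, and isolate the crossings using $f(x,y)=[x=y]$ and $\psi'=\psi$. In each disc, regard $f(a,c)g(b,d)$ as one factor placed at the crossing point. The result is planar and binary. Applying theorem 3 to it gives a planar pairwise model. ∎

To obtain all three properties together, it is enough to reach parity factors of degree three.

**Lemma 9.** *A planar graph of parity factors of degree at most three simply reduces to a planar BPFG of proportional size.*

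**Proof.** Expanding the exponents shows that

$$e^{kabc}=e^{(1+a)(1+b)(|k|+kc)}\cdot e^{-|k|(1+a)(1+b)}\,e^{-kac}\,e^{-kbc}\,e^{-kc}. \tag{3.6}$$

The first factor on the right equals

$$1+[a=1]\,[b=1]\,\big(e^{4(|k|+kc)}-1\big),$$

which is a star because $|k|+kc\ge0$. Put its hidden bit $h$ where the old factor was, with its three connections along the old edges. Draw the factors on $ab$, $ac$, and $bc$ alongside these connections, one in each of the three angles at $h$. One-variable factors are leaves. No crossing is created. ∎

Our second identity supplies everything else.

**Lemma 10** (change of sign). *Let $H$ be a real function of spins, let $\chi$ be a monomial, and put $G=\operatorname{arcosh}e^{H-\min H}$. Then*

$$e^{H}\propto\sum_{z=\pm1}e^{z\chi G}. \tag{3.7}$$

*In particular, for any real $k$ and $l$, the coefficients $J_i$ of the corresponding $G$ give the following gadgets.*

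*(a) For monomials $u,v$ in disjoint sets of spins,*

$$e^{kuv}\propto\sum_ze^{J_0zu}\,e^{J_1zv}. \tag{3.8}$$

*(b) For distinct spins $a,b,c,d$,*

$$e^{kac}\,e^{lbd}\propto\sum_ze^{J_0zab}\,e^{J_1zbc}\,e^{J_2zcd}\,e^{J_3zda}. \tag{3.9}$$

**Proof.** Since $\chi=\pm1$, the sum in equation 3.7 is $2\cosh G=2e^{H-\min H}$.

For (a), take $H=kuv$ and $\chi=u$. Then $G$ depends only on the sign $uv$, so $G=J_0+J_1uv$ and $\chi G=J_0u+J_1v$.

For (b), take $H=kac+lbd$ and $\chi=ab$. Then $G$ depends only on the two signs $ac$ and $bd$, so

$$G=J_0+J_1\,ac+J_2\,abcd+J_3\,bd,\qquad \chi G=J_0\,ab+J_1\,bc+J_2\,cd+J_3\,da.\qquad ∎$$

Part (b) turns a crossing into a three-by-three grid. Here `#` marks a parity factor of degree three:

```
   a     b            a --- # --- b
     \ /              |     |     |
      X       ==>     # --- z --- #
     / \              |     |     |
   d     c            d --- # --- c
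```

**Theorem 11.** *Planar BPFGs are positive universal.*

**Proof.** There are four steps.

1. Apply theorem 4 and expand the logarithm of each factor in monomials. Drop the constant term and keep all others, even those with coefficient zero. The model is now a product of parity factors.
2. Split each factor of degree $d\ge4$ by lemma 10(a), with $u$ of degree two. The two new factors have degrees $3$ and $d-1$. Repeat until all degrees are at most three.
3. Isolate the crossings, stretching by lemma 10(a) with $u$ a single spin. A stretch adds a parity factor of degree two and leaves a parity factor of the original degree. Each disc therefore contains $e^{kac}e^{lbd}$ for some $k$ and $l$. Replace it by the grid of lemma 10(b).
4. The graph is now planar, with parity factors of degree at most three. Apply lemma 9.

If the binary model has size $N$, step 1 yields at most $N$ factors of degree at most $\log_2N$. After step 2 there are $m=O(N\log N)$ edges. Steps 3 and 4 take time $O(m^2)$ and give a model of size $O(m^2)$. ∎

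**Remark.** Definition 2 allows zeroes in the output, but they can be avoided. They enter theorem 11 only through the star in lemma 9, which can be exchanged for the gadget that EG credit to Leisink. The coefficient of $abc$ in $\log\cosh(J(1+a+b+c))$ is

$$\tfrac18\log\frac{\cosh4J}{\cosh^42J}=\tfrac18\log(1-\tanh^42J).$$

For $k\le0$, choose $\tanh2J=(1-e^{8k})^{1/4}$. Then $e^{kabc}$ equals $\sum_{h=\pm1}e^{Jh(1+a+b+c)}$ times positive factors on at most two of $a,b,c$, and the drawing is unchanged. For $k>0$, negate both $k$ and $a$.

**3.6 Spectral Reductions.** In theorems 7 and 11, the output graph and the map $F$ depend only on the input graph and its domains. The output entries are continuous functions of the input entries. One perturbation therefore handles models with zeroes.

**Theorem 12.** *BPFGs and planar BPFGs are almost universal. Moreover, inference in a DFG with $L$ factors reduces exactly, continuously, and in polynomial time to inference in $L+1$ members of either class.*

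**Proof.** Let $W_t(x)=\prod_\alpha(\psi_\alpha(x_\alpha)+t)$, and let $P_t$ be its normalization. For $t>0$, theorem 7 or 11 reduces $P_t$ to a model $Q_t$, with graph and map $F$ independent of $t$. Since $P_t\to P$ as $t\to0$, the first claim follows.

Fix a full state $x^0$. For any PA $E$, its total weight $W_t(E)$ is a polynomial in $t$ of degree at most $L$. For $t>0$,

$$W_t(E)=W_t(x^0)\,\frac{Q_t(F(E))}{Q_t(F(x^0))}, \tag{3.10}$$

where $W_t(x^0)$ is a product of $L$ known numbers and the denominator is positive. Interpolation from $t=1,\dots,L+1$ gives $W_0(E)$ as a fixed linear combination of these values. The PA that fixes no variables gives $Z$ in the same way, and $P(E)=W_0(E)/Z$. Each operation is continuous. ∎

**3.7 Summary.** On bounded inputs, theorems 3, 4, and 7 and steps 1 and 2 of theorem 11 spend constant time on each variable and factor. The drawing of section 3.5 then has $m=O(n)$ edges. We have proved the classification of EG.

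**Theorem 13.** *The seven classes have the following status.*

| Class | Status | Size and time on bounded inputs | Theorems |
|---|---|---|---|
| Pairwise | universal | $O(n)$ | 3 |
| Binary | universal | $O(n)$ | 4 |
| Planar; planar pairwise; planar binary | universal | $O(n^2)$ | 8 |
| Binary pairwise | positive universal, not universal | $O(n)$ | 5, 7 |
| Planar binary pairwise | positive universal, not universal | $O(n^2)$ | 5, 11 |

*The last two classes are also almost universal, and they admit continuous polynomial-time spectral reductions from all DFGs (theorem 12).*

## 4 Conclusion

Beyond a binary encoding and a drawing, the exact representation of positive models rests on two sums over a single hidden variable, equations 3.3 and 3.7.

The first proves the binary pairwise case one table entry at a time. It needs neither the tuned weights and ring construction of EG (their proposition 13) nor the recursive corrections of Younes. The second gives a crossing for any two strengths by reading off four coefficients. This replaces EG's lemma 19, together with the symmetry analysis and the equalization of strengths in their theorem 20.

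Proving the exact planar result first also removes the need for the separate constructions of their theorems 11, 17, 21, and 22. All four follow by adding $t$ to every entry.
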